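# Count Your Scans: How Many Asimov Datasets Fix the Distribution of the Profile Likelihood Ratio in Effective Field Theory Fits?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far Asimov likelihood scans alone can calibrate the profile likelihood ratio (PLR) in Gaussian effective field theory (EFT) fits with known covariance. One scan is enough when the Wilson coefficients do not interfere with each other. For general quadratic models with $d$ coefficients, we prove that the number of Asimov datasets needed to determine the PLR distribution at every hypothesis is $(\frac12-\frac1{\sqrt{12}}+o(1))d^2\approx0.211\,d^2$. We also find the constant for every higher polynomial degree. If the datasets are fixed in advance and fall short of the quadratic threshold by a constant fraction, two models can share every scan while one has a 95% critical value below 4.3 and the other has one proportional to $d$. Choosing the datasets adaptively does not lower the threshold for an exact answer. Our upper bound uses free probability. It confirms, to leading order in the number of variables, the conjectured quadratic persistence of Veronese varieties.

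## 1 Introduction

Cross sections in an EFT usually depend quadratically on the Wilson coefficients, and the PLR then need not follow a $\chi^2$-distribution. Bernlochner, Fry, Menary and Persson [1] derived the correct distributions for one coefficient, and for two non-interfering coefficients that each enter purely linearly or purely quadratically. In their purely linear and purely quadratic cases, the constants in the answer can be read from a likelihood scan of an Asimov dataset. This is attractive because it needs only the fitting code. They list interference terms and arbitrary numbers of coefficients as open directions.

We determine how far this Asimov approach extends in those directions. The obstacle turns out to be a lack of information, which no better formula can overcome: **once interference is allowed, about $0.211\,d^2$ complete scans are necessary and sufficient.** In this work we

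1. Identify exactly which changes to a model are invisible to a given set of scans.
2. Find the leading-order number of scans that leaves no such change.
3. Construct quadratic models that a smaller, pre-selected set of scans cannot distinguish, although their critical values differ by a factor proportional to $d$.
4. Show that the quadratic threshold persists when each dataset is chosen after seeing the earlier scans.

### 1.1 Background

Cowan et al [2] introduced the Asimov dataset as a way to obtain the constants in asymptotic PLR distributions. Chernoff [3] and Drton [4] describe likelihood ratios at boundaries and singularities, and Bertinelli Salucci [5] treats many inequality-constrained parameters. A recent ATLAS combination [6] uses pseudo-experiments for its quadratically dominated coefficients and calls for analytic approximations. We know of no earlier bound on the number of scans that a calibration requires.

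We will find that this number equals an invariant from real algebraic geometry: the *quadratic persistence* of a Veronese variety, introduced by Blekherman, Sinn, Smith and Velasco [7]. Counting dimensions bounds it from below. A conjecture of Iarrobino and Kanev [8, Conjecture 3.25] predicts that such counts are essentially exact, and Scheiderer [9] derived consequences for sums of squares. Ternary forms and quaternary quartics are understood [9, 10]. To our knowledge, the leading constant for many variables was known only conditionally on the conjecture.

Our upper bound uses sums of random product projections, whose spectra were studied by Ambainis, Harrow and Hastings [11]. We need the joint behaviour of several such sums on overlapping tensor factors. The limit is a mixture of classical and free independence in the sense of Speicher and Wysoczański [12]. Charlesworth and Collins [13] obtained such limits from unitarily invariant matrices.

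### 1.2 Overview of Asimov scans

We use the Gaussian model of [1], with a known covariance that does not depend on the coefficients. We work in the basis where the noise $\bar z$ is standard normal. A *model of degree $p$* is a polynomial map $\bar\mu:\mathbb R^d\to\mathbb R^B$ of degree at most $p$, with any number $B$ of bins. Writing $\bar k(c)=\bar\mu(c)-\bar\mu(c_{\rm true})$, the PLR is

$$q=\sup_c\big[\,2\bar z\cdot\bar k(c)-|\bar k(c)|^2\,\big].\tag{1}$$

Its distribution depends only on the inner products $\bar k(c)\cdot\bar k(c')$.

We call a quadratic model *physical* if, after an invertible linear change of bins and the addition of constants, every bin is a positive definite quadratic form in $(1,c)$. Each bin is then a sum of squared amplitudes, and the $\chi^2$ is unchanged if the covariance is transformed along with the bins. A model is physical whenever some linear combination of its bins has a positive definite quadratic part. Indeed, such combinations form an open set, so they contain a basis, and we may then add large constants.

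The *scan* of the Asimov dataset generated at $a\in\mathbb R^d$ is the function

$$A_a(c)=|\bar\mu(c)-\bar\mu(a)|^2.\tag{2}$$

We grant the analyst its exact value at every $c$. A *design* is a finite set $\Gamma$ of generating points. It is *sufficient* if any two models of degree $p$ with the same scans on $\Gamma$ have the same PLR distribution at every $c_{\rm true}$. Let $m_p(d)$ be the smallest size of a sufficient design.

**Theorem 1.** *Fix $p\ge2$ and put $\beta=\sqrt{2/\binom{2p}{p}}$. As $d\to\infty$,*

$$m_p(d)=\big(1-\beta+o(1)\big)\frac{d^p}{p!}.$$

*Almost every design with $m_p(d)$ points is sufficient. In particular $m_2(d)=(\gamma_*+o(1))d^2$, where $\gamma_*=\frac12-\frac1{\sqrt{12}}$.*

The number $\gamma_*$ is the smaller root of $6\gamma(1-\gamma)=1$. Below it, quadratic models can fail badly.

**Theorem 2.** *Fix $0<\gamma<\gamma_*$ and put $\sigma=1-[6\gamma(1-\gamma)]^{1/4}>0$. For each large $d$, let a hypothesis $c_{\rm true}$ and a design of at most $\gamma d^2$ points be given. There are two pairs of physical quadratic models, depending on the design and with non-singular Fisher information, such that the members of each pair have identical scans on the design and at $c_{\rm true}$. As $d\to\infty$:*

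*(a) In the first pair, the 95% critical value of $q$ is below $4.3$ for one model and is $(2\sigma+o(1))d$ for the other.*

*(b) In the second pair, the coverage at $c_{\rm true}$ of Wilks' 95% region tends to $1$ for one model and to $0$ for the other.*

In our last result the first model is fixed before the design is chosen. Define

$$D_n=\frac{n^2(n^2-1)}{12},\qquad h_n(m)=m\binom n2-\binom m2.$$

**Theorem 3.** *Let $\bar\mu(c)=cc^T$, with the trace inner product on symmetric matrices, and let $c_{\rm true}=0$. Suppose that $m\le\binom d2$ and $\kappa:=D_d-\binom{d+1}2-h_d(m)>0$. For every design of $m$ points there is a physical quadratic model with the same scans on the design and at $0$, whose PLR $q'$ satisfies*

$$\lim_{t\to\infty}\frac{\Pr(q'>t)}{\Pr(q>t)}\le1-\frac{4\kappa}{25\,d^2(d+1)(d+2)}.$$

For $m=\lfloor\gamma d^2\rfloor$ with $\gamma<\gamma_*$, the right side tends to $1-[1-6\gamma(1-\gamma)]/75<1$.

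## 2 When is one scan not enough?

First suppose that a quadratic model has no interference terms. With $u=c-a$ we can write

$$\bar\mu(c)-\bar\mu(a)=\sum_\alpha\big(u_\alpha\bar l_\alpha+u_\alpha^2\bar n_\alpha\big).$$

Different unordered pairs of the monomials $u_\alpha,u_\alpha^2$ have different products. The coefficients of $A_a$ therefore reveal every inner product among the $\bar l_\alpha$ and $\bar n_\alpha$. Within this class, one scan determines all PLR distributions for any $d$.

Interference breaks this argument, because $c_1^2\cdot c_2^2=(c_1c_2)^2$. Take $c_{\rm true}=0$ and compare two models:

1. One bin, $\bar\mu(c)=c_1^2+c_2^2$.
2. Three bins, $\bar\mu(c)=(c_1^2,\sqrt2\,c_1c_2,c_2^2)$.

Both have $A_0(c)=|c|^4$. Let $g,g_1,g_2$ be independent standard normal variables, let $\Phi$ be their distribution function, and write $x_+=\max(x,0)$. The first model has $q=g_+^2$. In the second, maximising over the direction of $c$ gives $q=\frac12\big(g+\sqrt{g_1^2+g_2^2}\big)_+^2$. Integrating over $g$, we find for $u>0$

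$$\Pr(q>u^2)=\Phi(-\sqrt2\,u)+2^{-1/2}e^{-u^2/2}\,\Phi(u).$$

The first model's 95% critical value, $2.71$, gives only about 82% coverage in the second.

## 3 What can a design not see?

### 3.1 Invisible changes

Let $v(x)$ list the $N=\binom{n+p-1}{p}$ monomials of degree $p$ in $x\in\mathbb R^n$. We identify a symmetric $N\times N$ matrix $R$ with the function $R(x,y)=v(x)^TR\,v(y)$. For a finite set $\Gamma\subset\mathbb R^n$, define

$$\mathcal R_n=\{R:R(x,x)=0\text{ for all }x\},\qquad K(\Gamma)=\{R\in\mathcal R_n:R(a,\cdot)=0\text{ for all }a\in\Gamma\}.$$

Let $U$ be the space of forms of degree $p$ vanishing on $\Gamma$, and let $U^2$ be the span of their pairwise products. The conditions $R(a,\cdot)=0$ say that $R\in\mathrm{Sym}^2U$. Hence $K(\Gamma)$ is the kernel of multiplication $\mathrm{Sym}^2U\to U^2$, and

$$\dim K(\Gamma)=\binom{\dim U+1}{2}-\dim U^2.\tag{3}$$

For $p=2$, taking $\Gamma$ empty gives $\dim\mathcal R_n=D_n$. In this case $\mathcal R_n$ is the space of sectional curvature numerators of algebraic Riemann tensors.

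To turn elements of $K(\Gamma)$ into differences between distributions, we append bins that confine the fit to a chosen set. Scans add over bins, so appending the same bins to two models preserves equality of their scans.

**Lemma 4.** *Let $c_{\rm true}=0$. Let $f$ and $w$ be polynomial maps vanishing at $0$, with $|f(c)|\to\infty$ as $|c|\to\infty$, and put $Z=w^{-1}(0)$. Suppose that $w$ takes values in a closed cone $C$. Suppose also that for all $c\in Z$ and $y\in C$ there are points $c_\theta\to c$ with $\theta w(c_\theta)\to y$ as $\theta\to\infty$. Then, for every noise vector $(z,z',z'')$, the PLR of the model $(f(c),\theta w(c),c/\theta)$ converges to*

$$\sup_{c\in Z}\big[2z\cdot f(c)-|f(c)|^2\big]+\sup_{y\in C}\big[2z'\cdot y-|y|^2\big].\tag{4}$$

*Proof.* Inserting the points $c_\theta$ into Eq 1 gives the lower bound. At a maximiser the bracket in Eq 1 is non-negative, so the model vector has length at most $2|(z,z',z'')|$. The maximisers therefore stay bounded, and their limit points lie in $Z$. Since $\theta w\in C$, this gives the upper bound. ∎

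We write $\tilde c=(1,c)\in\mathbb R^{d+1}$ and $\tilde\Gamma=\{\tilde a:a\in\Gamma\}$.

**Proposition 5.** *A design $\Gamma\subset\mathbb R^d$ is sufficient if and only if $K(\tilde\Gamma)=0$.*

*Proof.* Suppose that $K(\tilde\Gamma)=0$. Since $\mathcal R_{d+1}\ne0$, the design contains a point $a_1$. Take two models with the same scans and shift both to vanish at $a_1$. Define $R$ by

$$R(\tilde c,\tilde c')=\bar\mu(c)\cdot\bar\mu(c')-\bar\mu'(c)\cdot\bar\mu'(c').$$

The scan at $a_1$ gives $R(\tilde c,\tilde c)=0$. The scan at each $a\in\Gamma$ then gives $R(\tilde a,\cdot)=0$. Hence $R=0$, and all PLR distributions agree.

Conversely, take a non-zero $R\in K(\tilde\Gamma)$ and points $x,y$ with $R(\tilde x,\tilde y)\ne0$. After an affine change of coefficients, $x=0$ and $y=(1,0,\dots,0)$. Choose a matrix $G$ such that $G$ and $G+R$ are positive definite, and put

$$f(c)=G^{1/2}[v(\tilde c)-v(\tilde x)],\qquad f'(c)=(G+R)^{1/2}[v(\tilde c)-v(\tilde x)].$$

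Their scans at $a$ differ by $-2R(\tilde a,\tilde c)$, so they agree on $\Gamma$.

Apply Lemma 4 with $w=(c_1^2-c_1,c_2,\dots,c_d)$. This map is locally invertible at both points of $Z=\{x,y\}$, so we may take $C=\mathbb R^d$. The limit is the independent sum $(2\delta g-\delta^2)_++\chi^2_d$, where $\delta=|f(y)|$ for one model and $\delta=|f'(y)|$ for the other. These two values of $\delta$ are positive, and their squares differ by $2R(\tilde x,\tilde y)$.

The first summand has an atom of mass $\Phi(\delta/2)$ at zero, so its distribution differs between the models. Dividing Laplace transforms by that of $\chi^2_d$ shows that the distribution of the sum differs too. For large $\theta$, the two models therefore have different PLR distributions at $c_{\rm true}=0$. ∎

### 3.2 Counting

Let $k_m$ be the minimum of $\dim K(\Gamma)$ over sets of $m$ points in $\mathbb R^n$. This is the nullity of a matrix with polynomial entries, so almost every choice of points attains it. The quadratic persistence $\mathrm{qp}(n)$ is the least $m$ with $k_m=0$. Rescaling a point does not affect $K(\Gamma)$. Proposition 5 therefore gives

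$$m_p(d)=\mathrm{qp}(d+1),\tag{5}$$

and shows that almost every design of this size is sufficient.

The next lemma is a case of a general property of quadratic persistence [7]. We include the short proof.

**Lemma 6.** *(i) If $m\le\mathrm{qp}(n)$, then $\binom{\mathrm{qp}(n)-m+1}{2}\le k_m$. (ii) If $p=2$ and $m\le\binom n2$, then $k_m\ge D_n-h_n(m)$.*

*Proof.* Let $\Gamma$ consist of $j$ independent Gaussian points, and let $a,a'$ be two more. Almost surely, the space $F=\{R(a,\cdot):R\in K(\Gamma)\}$ has dimension $\Delta_j:=k_j-k_{j+1}$. A non-zero $R$ has $R(a,\cdot)\ne0$ for almost every $a$. Thus $\Delta_j>0$ whenever $k_j>0$.

Adding $a'$ to $\Gamma$ replaces $F$ by a subspace whose members vanish at $a'$. If $F\ne0$, this subspace is almost surely proper. The numbers $\Delta_j$ therefore decrease strictly until they reach zero, and summing them proves (i).

Differentiating $R(x,x)=0$ shows that $R(a,\cdot)$ has zero gradient at $a$. For $p=2$ it is then a quadratic form on $\mathbb R^n/\mathbb Ra$, so $\Delta_0\le\binom n2$. Hence $\Delta_j\le\binom n2-j$ for $j\le\binom n2$, and summing proves (ii). ∎

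### 3.3 An example

For $p=2$, Lemma 6 gives $m_2(1)=1$, $m_2(2)=3$ and $m_2(3)=5$. For fifty coefficients it gives $569\le m_2(50)\le1061$. Asymptotically, part (i) with $m=0$ gives only $m_2(d)\le(1/\sqrt6+o(1))d^2\approx0.408\,d^2$. We now close the gap to $0.211\,d^2$.

## 4 Solution with many parameters

By Eq 5, Theorem 1 is the statement that $\mathrm{qp}(n)=(1-\beta+o(1))n^p/p!$.

### 4.1 The lower bound

If $K(\Gamma)=0$, then Eq 3 gives $\binom{\dim U+1}2\le\binom{n+2p-1}{2p}$. Hence $\dim U\le(\beta+o(1))n^p/p!$. Since $\dim U\ge N-|\Gamma|$, we obtain $|\Gamma|\ge(1-\beta-o(1))n^p/p!$.

### 4.2 A design that attains it

We first construct a design for which $K(\Gamma)$ is small, and then use Lemma 6 to remove what remains.

The function $\mathrm{qp}(n)$ is non-decreasing. Indeed, if we project $\Gamma$ to one dimension fewer, every element of the new space $K$ pulls back to an element of $K(\Gamma)$. We may therefore assume that $n=b^2$. Split $\mathbb R^n$ into $b$ blocks $E_1,\dots,E_b$, each of dimension $b$. We use two groups of points.

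1. For every set of $p-1$ blocks, take enough points in their sum to force a form of degree $p$ to vanish on that sum. This uses $O(b^{2p-1})=o(n^p)$ points in total.
2. For every set $e$ of $p$ blocks, take $M=\lfloor(1-\beta)b^p\rfloor$ points $\sum_{i\in e}u_i$. All the $u_i\in E_i$ are independent uniform unit vectors, drawn afresh for each point.

The total number of points is $m=(1-\beta+o(1))n^p/p!$.

A form vanishing on the first group contains only monomials that involve $p$ different blocks. Thus $U=\bigoplus_eU_e$, where $U_e\subset\bigotimes_{i\in e}E_i$ is the orthogonal complement of the $M$ vectors $\bigotimes_{i\in e}u_i$. Product vectors span the tensor product, so these $M$ vectors are almost surely independent. Therefore

$$\dim U=\binom bp(b^p-M),\qquad\binom{\dim U+1}2=(1+o(1))\frac{n^{2p}}{(2p)!}.\tag{6}$$

Now fix a set of $2p$ blocks. It splits into two halves $\{e,\bar e\}$ in $\frac12\binom{2p}p=\beta^{-2}$ ways. Each splitting gives a subspace $U_e\otimes U_{\bar e}$ of $U^2$, which occupies a fraction $\beta^2+o(1)$ of the tensor product of the $2p$ blocks. These fractions add up to one. The key step is to show that the subspaces overlap negligibly.

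**Lemma 7.** *As $b\to\infty$, the expected dimension of $\sum_{\{e,\bar e\}}U_e\otimes U_{\bar e}$ is $(1-o(1))b^{2p}$.*

We prove this in Appendix A, by showing that the projections onto these subspaces are asymptotically free.

Different sets of $2p$ blocks involve different monomials. Lemma 7 therefore gives

$$\mathbb E\dim U^2\ge\binom b{2p}(1-o(1))b^{2p}=(1-o(1))\frac{n^{2p}}{(2p)!}.$$

By Eqs 3 and 6, $\mathbb E\dim K(\Gamma)=o(n^{2p})$, and so $k_m=o(n^{2p})$. Lemma 6(i) now gives

$$\mathrm{qp}(n)\le m+\sqrt{2k_m}=m+o(n^p).$$

This proves Theorem 1. ∎

### 4.3 Connection to sums of squares

Let $\ell(n,2p)$ be the least $\ell$ such that every sum of squares of real forms of degree $p$ in $n$ variables is a sum of $\ell$ such squares. This is the Pythagoras number. Choi, Lam and Reznick [14] proved that $\binom{\ell+1}2\le\binom{n+2p-1}{2p}$. Theorem 1 shows that their bound is asymptotically attained.

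**Corollary 8.** *For fixed $p\ge2$ and $n\to\infty$, we have $\ell(n,2p)=(1+o(1))\sqrt{2/(2p)!}\;n^p$.*

*Proof.* We follow the argument of [9]. Take $\mathrm{qp}(n)$ points with $K(\Gamma)=0$, and add the squares of a basis of $U$. In any other representation of this form as a sum of squares, all the squared forms vanish on $\Gamma$. The two Gram matrices then differ by an element of $K(\Gamma)$, so they are equal. Hence $\ell\ge\dim U\ge N-\mathrm{qp}(n)=(\beta+o(1))n^p/p!$. ∎

## 5 What goes wrong below the threshold?

From now on $p=2$, and we translate the coefficients so that $c_{\rm true}=0$. We regard $\Gamma$ as a subset of $\mathbb R^d$ and use $K(\Gamma)\subset\mathcal R_d$. We view $R\in\mathcal R_d$ as a self-adjoint operator on symmetric matrices, with $R(x,y)=\langle xx^T,R\,yy^T\rangle$.

Suppose that $R\in K(\Gamma)$ and that the operators $G$ and $G+R$ are positive semidefinite. Then the models

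$$f(c)=G^{1/2}(cc^T),\qquad f'(c)=(G+R)^{1/2}(cc^T)\tag{7}$$

have identical scans on $\Gamma$ and at $0$.

### 5.1 Designs fixed in advance

We need $K(\Gamma)$ to contain an element with a large effect on the PLR. The following lemma, proved in Appendix B, lets us prescribe that element freely on a large subspace. We write $\mathcal R(Z)$ for the analogue of $\mathcal R_d$ on a subspace $Z$.

**Lemma 9.** *Let $2\le s\le d$, and let $K\subset\mathcal R_d$ be a subspace of codimension less than $D_{d-s+2}$. Then there is an $s$-dimensional subspace $Z\subset\mathbb R^d$ such that restriction maps $K$ onto $\mathcal R(Z)$.*

*Proof of Theorem 2.* By Lemma 6(ii), the codimension of $K(\Gamma)$ is at most

$$h_d(\lfloor\gamma d^2\rfloor)=\big(\tfrac12\gamma(1-\gamma)+o(1)\big)d^4=\big((1-\sigma)^4+o(1)\big)\frac{d^4}{12}.$$

Lemma 9 therefore applies with some $s=(\sigma+o(1))d$. It provides $Z$ and $R\in K(\Gamma)$ such that

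$$R(x,y)=(x\cdot y)^2-|x|^2|y|^2\qquad\text{for }x,y\in Z.$$

Let $P$ be the orthogonal projection onto $Z$, and write $c_\perp=c-Pc$. Let $\mathcal S$ be the span of the matrices $xx^T$ with $x\in Z$, and let $\Pi$ be the orthogonal projection onto $\mathcal S^\perp$. Define

$$G(X)=\langle P,X\rangle P+T\,\Pi X.$$

The compression of $G+R$ to $\mathcal S$ is the identity. Taking a Schur complement shows that $G+R$ is positive definite for large $T$. Fix such a $T$.

The models of Eq 7 now satisfy $|f(c)|=|f'(c)|\to\infty$ as $|c|\to\infty$. Both are physical, because the identity matrix lies in the range of both operators, so that $|c|^2$ is a linear combination of their bins.

For $x,y\in Z$ we have

$$f(x)\cdot f(y)=|x|^2|y|^2,\qquad f'(x)\cdot f'(y)=(x\cdot y)^2.$$

The first term of Eq 4 is therefore distributed as $g_+^2$ for $f$, and as $\lambda_{\max}(X)_+^2$ for $f'$. Here $X$ is a symmetric $s\times s$ Gaussian matrix with independent entries, of variance $1$ on the diagonal and $\frac12$ above it. It satisfies $\lambda_{\max}(X)^2/s\to2$ in probability [15, Theorem 2.1.22].

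We apply Lemma 4 in two ways. In both, the bins $c/\theta$ make the Fisher information non-singular.

*(a)* Take $w=|c_\perp|^2$ and $C=[0,\infty)$. The two limits are the independent sums

$$g_+^2+(g_1)_+^2\qquad\text{and}\qquad\lambda_{\max}(X)_+^2+(g_1)_+^2.$$

The first exceeds $4.3$ with probability $\Phi(-\sqrt{4.3})+\frac14e^{-2.15}<0.049$. The second, divided by $d$, tends to $2\sigma$ in probability.

*(b)* Take $w=c_\perp$ and $C=Z^\perp$. The two limits are the independent sums

$$g_+^2+\chi^2_{d-s}\qquad\text{and}\qquad\lambda_{\max}(X)_+^2+\chi^2_{d-s}.$$

Divided by $d$, they tend in probability to $1-\sigma$ and $1+\sigma$. Wilks' threshold divided by $d$ tends to $1$.

Choosing a sufficiently large finite $\theta$ for each $d$ completes the proof. ∎

### 5.2 Designs chosen adaptively

*Proof of Theorem 3.* Let $K_0$ be the set of $R\in K(\Gamma)$ that annihilate the identity matrix. This imposes at most $N=\binom{d+1}2$ conditions, so $\dim K_0\ge\kappa$ by Lemma 6(ii).

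Choose an extreme point $R$ of the operator-norm unit ball of $K_0$. Suppose that $r$ of its eigenvalues equal $\pm1$. If $rN<\kappa$, some non-zero $R'\in K_0$ annihilates all the corresponding eigenvectors. Then $R\pm\varepsilon R'$ lie in the ball for small $\varepsilon$, which is impossible. Hence the Hilbert–Schmidt norm satisfies $\|R\|^2\ge\kappa/N$.

Use Eq 7 with $G$ the identity and with $R/2$ in place of $R$. The model $f'$ is physical, since its bins span all quadratic forms. On unit vectors $x$, both $f$ and $f'$ embed the projective space $\mathbb{RP}^{d-1}$ smoothly in the unit sphere. Moreover $q=\max_x(\bar z\cdot f(x))_+^2$, and likewise for $q'$.

We use the leading term of the tube formula [16]. For a compact smooth $(d-1)$-dimensional submanifold $V$ of the unit sphere, without boundary,

$$\Pr\Big(\max_{y\in V}\bar z\cdot y>\sqrt t\Big)\sim\frac{\mathrm{vol}\,V}{\mathrm{vol}\,S^{d-1}}\Pr(\chi^2_d>t)\qquad(t\to\infty).$$

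The limit in Theorem 3 is therefore the ratio of the volumes of the two images.

Let $J_x=R(xx^T)$. This symmetric matrix is traceless and has $\|J_x\|\le1$. For $u\perp x$, put $Y=xu^T+ux^T$. Expanding $R(x+\varepsilon u,x+\varepsilon u)=0$ in $\varepsilon$ gives

$$J_xx=0,\qquad\langle Y,RY\rangle=-2u^TJ_xu.$$

The metrics induced by $f$ and $f'$ are thus $2|u|^2$ and $2u^T(I-J_x/2)u$. The volume ratio is $\mathbb E_x\det(I-J_x/2)^{1/2}$, where $x$ is uniform on the sphere.

For $|y|\le\frac12$ we have $\ln(1-y)\le-y-y^2/3$. Since $J_x$ is traceless, it follows that

$$\det(I-J_x/2)^{1/2}\le e^{-\|J_x\|^2/24}\le1-\|J_x\|^2/25.$$

Every traceless symmetric $X$ satisfies $\mathbb E_x(x^TXx)^2=2\|X\|^2/[d(d+2)]$. The eigenvectors of $R$ with non-zero eigenvalue are traceless, so

$$\mathbb E_x\|J_x\|^2=\frac{2\|R\|^2}{d(d+2)}\ge\frac{2\kappa}{Nd(d+2)}.$$

Combining the last two displays proves the theorem. ∎

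Now take any rule that chooses each Asimov point from the earlier scans, and run it for $m$ steps on the model $cc^T$. Theorem 3 supplies a second model on which the rule makes the same choices and receives the same answers. A rule that always returns the exact distribution therefore needs $(\gamma_*-o(1))d^2$ scans, even for a single hypothesis.

### 5.3 An example

With $0.1\,d^2$ pre-selected datasets we have $\sigma\approx0.143$. For large $d$, the same scans can come from a model with critical value below $4.3$ or from one with critical value near $0.29\,d$. For $d=50$, Theorem 3 applies to every $m\le544$, however the datasets are chosen.

## 6 Summary & Conclusion

We have found the reach of the Asimov approach in Gaussian polynomial fits. One scan suffices for quadratic models without interference between coefficients. General quadratic models need $(\frac12-\frac1{\sqrt{12}}+o(1))d^2$ scans, and generic generating points are optimal. A pre-selected design that falls short by a constant fraction cannot in general determine the critical value to within any fixed factor. It also cannot tell whether Wilks' region almost always or almost never covers.

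These limits apply to methods that use only the scans. An analyst who has the covariance and all the linear, quadratic and interference templates can compute the missing inner products directly. Our results are a reason to publish that information alongside likelihood scans.

Several questions remain open:

- We have not found the exact value of $m_p(d)$ in general, nor a rate for the error term in Theorem 1.
- The adaptive bound gives only a small relative discrepancy in the far tail. We do not know whether $o(d^2)$ adaptive scans can approximate the critical value.
- Theorems 2 and 3 are proved for quadratic models only.
- We have not treated Poisson data or non-Gaussian nuisance parameters.

## A Proof of Lemma 7

We work on $E_1\otimes\dots\otimes E_{2p}$, with $\tau=b^{-2p}\,\mathbb E\,\mathrm{Tr}$, and put $\lambda=1-\beta$. For each $p$-element set $e$, let $H_e$ be the sum of the $M$ operators $\bigotimes_{i\in e}u_iu_i^T$, acting as the identity on the other factors. Let $P_e$ be the projection onto $\ker H_e$. Then $\tau(P_e)=1-M/b^p\to\beta$.

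The sum of subspaces in Lemma 7 is the range of the positive semidefinite operator

$$Y=\sum_{\{e,\bar e\}}P_eP_{\bar e}.$$

We must show that the expected fraction of zero eigenvalues of $Y$ tends to zero.

### One tensor factor

Consider a word in independent projections $uu^T$ on $\mathbb R^b$. Let $\omega$ be the partition of its positions into classes of equal letters, and let $t(\omega)$ be $b^{-1}$ times its expected trace. A partition is *crossing* if two of its classes contain positions in the order $ABAB$. We claim that

$$b^{|\omega|}t(\omega)=\begin{cases}1&\text{if }\omega\text{ is non-crossing},\\O(1/b)&\text{otherwise}.\end{cases}\tag{8}$$

Two moves preserve both the left side and the presence or absence of a crossing. We may delete one of two cyclically adjacent equal letters. We may also delete a letter that occurs only once, because $\mathbb E\,uu^T=I/b$.

A non-empty non-crossing partition has a class that is an interval. These moves therefore reduce it to the empty word, which has $t=1$.

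A crossing partition reduces to a non-empty word of some length $\ell\ge2|\omega|$ in which cyclically adjacent letters differ. Its trace is a product of $\ell$ inner products, each between two independent unit vectors. Each inner product has $L^\ell$ norm $O(b^{-1/2})$. Hölder's inequality gives $b^{|\omega|}t(\omega)=O(b^{|\omega|-1-\ell/2})=O(1/b)$, which proves Eq 8.

### Joint moments

Expand $\tau(H_{e_1}\cdots H_{e_\ell})$. Group the terms by the partition $\pi$ of $\{1,\dots,\ell\}$ that records which positions use the same design point. Each class of $\pi$ carries a single label $e$, and $\pi$ arises from $(1+o(1))(\lambda b^p)^{|\pi|}$ terms.

Each of these terms equals $\prod_{i=1}^{2p}t(\pi_i)$, where $\pi_i$ consists of the classes whose label contains $i$. Since $\sum_i|\pi_i|=p|\pi|$, Eq 8 gives

$$\tau(H_{e_1}\cdots H_{e_\ell})\longrightarrow\sum_{\pi\text{ admissible}}\lambda^{|\pi|}.\tag{9}$$

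Here $\pi$ is *admissible* if each class has a single label and any two crossing classes have disjoint labels. Disjoint labels are complementary.

For a single $H_e$, Eq 9 gives the moments of the Marchenko–Pastur law $\nu$ with rate $\lambda<1$. This law is supported in $[0,4]$ and has $\nu(\{0\})=1-\lambda=\beta$ [18, Lecture 12].

### Freeness

We use the decomposition of Lehner [17]. Merging all classes of a partition that are linked by chains of crossings gives a non-crossing partition. An admissible partition is therefore the same thing as a non-crossing partition together with a crossing-connected admissible partition of each of its classes.

Comparing with the moment–cumulant formula, the free cumulants of the limit in Eq 9 are the sums of $\lambda^{|\pi|}$ over crossing-connected admissible $\pi$. Such a partition uses labels from only one pair $\{e,\bar e\}$. Thus every cumulant that mixes different pairs vanishes. Vanishing of mixed cumulants is equivalent to freeness [18, Lecture 11]. The algebras generated by the $\beta^{-2}$ pairs $\{H_e,H_{\bar e}\}$ are therefore asymptotically free.

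### Passing to the kernels

Let $\phi_j(x)=(1-x/4)^j$. For even $r\ge2$,

$$\tau\big[(P_e-\phi_j(H_e))^r\big]=\tau[\phi_j(H_e)^r]-\tau(P_e)\longrightarrow\int_{(0,4]}\phi_j^r\,d\nu\qquad(b\to\infty).$$

The right side tends to zero as $j\to\infty$. By Hölder's inequality for $\tau$, each moment of $Y$ is approximated by the corresponding moment of $\sum_{\{e,\bar e\}}\phi_j(H_e)\phi_j(H_{\bar e})$, with an error that vanishes when first $b$ and then $j$ tend to infinity.

The summands here are asymptotically free. The two factors of each summand are independent and act on different tensor factors, so its $r$-th moment tends to $(\int\phi_j^r\,d\nu)^2$ for every $r\ge1$. As $j\to\infty$ this tends to $\beta^2$. Moments of a free sum are polynomials in the moments of the summands. Consequently the mean spectral measure of $Y$, which is supported in $[0,\beta^{-2}]$, converges weakly to the law of a sum of $\beta^{-2}$ free projections of trace $\beta^2$.

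For probability measures $\nu_1,\nu_2$ on $[0,\infty)$, the free convolution has mass $(\nu_1(\{0\})+\nu_2(\{0\})-1)_+$ at zero [19, Theorem 7.4]. By induction, our limit has mass $1-\beta^{-2}\beta^2=0$ at zero. Since $\{0\}$ is closed, the portmanteau theorem gives $\mathbb E\dim\ker Y=o(b^{2p})$. ∎

## B Proof of Lemma 9

Let $[x,y]\in\mathcal R_d^*$ denote evaluation at $(x,y)$. For a subspace $Z$, let $S(Z)$ be the span of the $[x,y]$ with $x,y\in Z$. Restriction $\mathcal R_d\to\mathcal R(Z)$ is onto, since we can pull back along a projection. Thus $S(Z)\cong\mathcal R(Z)^*$ has dimension $D_{\dim Z}$. Restriction maps $K$ onto $\mathcal R(Z)$ exactly when the annihilator $K^\perp$ meets $S(Z)$ only in zero.

Suppose that this fails for every real $Z$ of dimension $s$. Failure is the vanishing of minors that are polynomial in a basis of $Z$. After complexifying, it therefore holds for every complex $Z$ as well.

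We use the standard device of degenerating to a Borel-fixed subspace, which rests on three facts.

- We have $\mathrm{Sym}^2\mathrm{Sym}^2Z=\mathrm{Sym}^4Z\oplus\mathbb S_{(2,2)}Z$ [20, Lecture 6]. Hence $S(Z)$ is an irreducible representation of $GL(Z)$, acting by $g[x,y]=[gx,gy]$.
- An irreducible representation has exactly one line that is stable under the upper triangular matrices, and every non-zero stable subspace contains it [20]. Since $D_2=1$, for $S(Z)$ this is the line $S(Z_2)$, where $Z_2$ is the span of the first two basis vectors.
- A connected solvable algebraic group acting on a non-empty projective variety has a fixed point [21, Theorem 10.4].

Consider the subspaces of $S(\mathbb C^d)$ that have dimension $\dim K^\perp$ and meet $S(Z)$ non-trivially for every $s$-dimensional $Z$. They form a closed, non-empty, $GL_d$-invariant subset of a Grassmannian. By the third fact, one of them, say $W$, is stable under all upper triangular matrices.

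Put $r=d-s+2$, and take $Z=\langle\mathbf e_{r-1},\mathbf e_r,\dots,\mathbf e_d\rangle$. The non-zero space $W\cap S(Z)$ is stable under the upper triangular matrices of $GL(Z)$. By the first two facts it contains $[\mathbf e_{r-1},\mathbf e_r]$.

Let $V_j=\langle\mathbf e_1,\dots,\mathbf e_j\rangle$. Applying upper triangular matrices and taking limits shows that $[x,y]\in W$ for all $x\in V_{r-1}$ and $y\in V_r$. Every plane in $V_r$ has a basis of this kind, and $S$ of a plane is the line spanned by $[x,y]$ for any basis $x,y$. Hence $W$ contains $S(V_r)$.

It follows that $\operatorname{codim}K=\dim W\ge D_{d-s+2}$, which contradicts the hypothesis. ∎
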